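\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bp}{\boldsymbol{p}}
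\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\One}{\boldsymbol{1}}
\newcommand{\cB}{\boldsymbol{\mathcal{B}}}
\newcommand{\cE}{\boldsymbol{\mathcal{E}}}
\newcommand{\cG}{\boldsymbol{\mathcal{G}}}
\newcommand{\cK}{\boldsymbol{\mathcal{K}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\herr}{\tilde{\boldsymbol{h}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bdiag}{bdiag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Var}{Var}

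\begin{document}

\title{Exact Stability Limits of Preconditioned Graph Diffusion LMS with Colored Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The preconditioned graph diffusion LMS algorithm estimates a graph filter with a different diagonal preconditioner at each node. Its known explicit step-size condition covers temporally white inputs and relies on an independence assumption. We determine how much temporal correlation the algorithm tolerates. For every graph and combination matrix, and step-sizes up to half the white-input limit, we give a convex condition that is necessary and sufficient for the mean recursion to be stable for all regressor covariances within a given relative distance of the white ones. We also find in closed form the exact step-size range that is safe on all networks. For Gaussian inputs with bounded spectrum, we then prove mean-square stability with no independence assumption and no neglected terms. The step-size bound does not depend on the network size, and its dependence on the preconditioner mismatch and the stability margin is optimal up to logarithms. Finally, we characterize the combination rules that tolerate every input, and construct one from local information. With ordinary averaging, the algorithm can diverge on a 60-node star for all small step-sizes.
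\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{raph} filters describe how a signal spreads over a network by means of a few coefficients~\cite{isufi}. When the data are collected at the nodes in a streaming manner, these coefficients can be learned with diffusion LMS~\cite{nassif,sayed}. Successive powers of the graph shift have very different energies, so learning is slow. Hua, Nassif, Richard, Wang and Sayed~\cite{hua} therefore proposed the preconditioned LMS (PLMS) strategy, where node $k$ rescales its update by a diagonal matrix $\bD_k$ computed from its neighborhood.

Their main stability result~\cite[Thm.~1]{hua} treats successive regressors as independent. It states that the mean error vanishes if, and only if, a network matrix $\cB$ is stable. It also states that, for an i.i.d.\ input, $\cB$ is stable when
\begin{equation}\label{eq:hua}
0<\mu_k<\frac{2}{\lambda_{\max}(\bD_k\bR_k)},\qquad k=1,\ldots,N,
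\end{equation}
where $\mu_k$ and $\bR_k$ are the step-size and the regressor covariance at node $k$. Mean-square stability under~\eqref{eq:hua} is then obtained by dropping second-order terms~\cite[Thm.~2]{hua}. Temporally correlated inputs appear in the experiments of~\cite{hua}, but no explicit condition is given for them.

\textit{Related works:} Without preconditioning, mean stability of the nodes implies that of the diffusion network for any combination matrix~\cite{sayed,tu}. The reason is that all local updates contract one Euclidean norm, a property that node-dependent preconditioners destroy. Mismatched gain matrices are known to cause trouble elsewhere. Diffusion RLS can diverge although every node converges on its own~\cite{liuli}, and client preconditioners bias federated aggregation~\cite{fedmix}. The independence assumption has been removed for a single LMS filter~\cite{guo} and for diffusion LMS with scalar gains~\cite{piggott,xie}. Moment bounds for products of nonsymmetric random matrices are available for Markovian data under drift and growth conditions~\cite{durmus}. Some hypothesis on the joint law of the data is needed, because Gaussian marginals and fast mixing do not ensure finite error moments~\cite{liwu}. To our knowledge, none of these works identifies the stability region of PLMS.

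Two earlier results are closest to our mean analysis. Colombino and Smith~\cite{colombino} proved that the structured singular value of a nonnegative matrix equals its convex upper bound. We show that the PLMS problem, where $\cB$ has entries of both signs, reduces to a problem of this kind. The condition $(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)<2$ on two condition numbers, which appears in our small step-size limit, is classical for the positivity of a symmetrized matrix product~\cite{strang,nicholson}.

\textit{Contributions:} Our main result, Theorem~\ref{th:exact}, is an exact criterion for mean stability under colored inputs on any given network. It contains the i.i.d.\ statement of~\cite[Thm.~1]{hua} as the case of zero color. Theorem~\ref{th:univ} gives the exact worst-case rate over all networks, for every step-size. Theorems~\ref{th:ms} and~\ref{th:small} concern the actual algorithm with its dependent regressors. The first gives a non-asymptotic mean-square bound, and the second shows that the instability predicted by $\cB$ does occur. Theorem~\ref{th:comb} shows that~\eqref{eq:hua} extends to all covariances only when the $\bD_k$ are proportional, and that a local change of the combination step removes this restriction.

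Section~\ref{sec:model} sets up the model and Section~\ref{sec:analy} analyzes it. Section~\ref{sec:comb} studies combination rules. Section~\ref{sec:ex} gives the examples that establish sharpness.

\medskip
\noindent\textbf{Notations:} Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\bu\|_{\bQ}^2=\bu^*\bQ\bu$, and $\rho(\cdot)$ for the spectral radius. The symbols $|\cdot|$ and $\le$ act entrywise, while $\preceq$ is the semidefinite order. Row $k$ of $\bX$ is $[\bX]_{k,\bullet}$. For $\bh=\col\{\bh_1,\ldots,\bh_N\}$, the vector $\bh^{(m)}\in\mathbb{R}^N$ gathers the $m$-th entries of the blocks and is called tap $m$ of $\bh$.

\section{Problem Formulation}\label{sec:model}

\subsection{Graph filter and data model}

Let $\bS$ be the shift matrix of a graph with $N$ nodes, and let $\N_k$ consist of node $k$ and its neighbors. The input $\bx(i)\in\mathbb{R}^N$ is zero-mean and wide-sense stationary. As in~\cite{hua}, node $k$ observes
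\begin{equation}
y_k(i)=\bz_k^\top(i)\bh^o+v_k(i),\qquad
\bz_k(i)=\col\big\{[\bS^{m-1}\bx(i-m+1)]_k\big\}_{m=1}^M .
\end{equation}
The noise vectors $\bv(i)$ are i.i.d., zero-mean and independent of the input, with $\E v_k^2(i)\le\sigma_v^2$. We put $\bR_k=\E\,\bz_k(i)\bz_k^\top(i)$.

Let $\bPhi(\omega)$ be the spectral density of the input, normalized so that a white input with covariance $\bSig$ has $\bPhi\equiv\bSig$. By Parseval's identity, for finitely many deterministic vectors $\bw_j$,
\begin{equation}\label{eq:parseval}
\bPhi\preceq\bSig\quad\Longrightarrow\quad \Var\Big(\sum_j\bw_j^\top\bx(j)\Big)\le\sum_j\bw_j^\top\bSig\bw_j ,
\end{equation}
and the same holds with both inequalities reversed. We say that the input has \emph{color} at most $\delta\in[0,1)$ if $(1-\delta)\bSig\preceq\bPhi(\omega)\preceq(1+\delta)\bSig$ for a given $\bSig$ and all $\omega$. In that case,
\begin{equation}\label{eq:class}
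(1-\delta)\bR_k^0\preceq\bR_k\preceq(1+\delta)\bR_k^0,\qquad k=1,\ldots,N,
\end{equation}
where $\bR_k^0=\diag\{r_{km}\}_{m=1}^M$ and $r_{km}=[\bS^{m-1}\bSig(\bS^{m-1})^\top]_{kk}$. The matrix $\bR_k^0$ is the regressor covariance for a white input. As in~\cite{hua}, we take it to be positive definite. We denote by $\C(\delta)$ the set of all families of symmetric matrices $\{\bR_k\}$ that satisfy~\eqref{eq:class}.

\subsection{Graph diffusion preconditioned LMS}

Let $\bP_k=\diag\{P_{km}\}_{m=1}^M$ with $P_{km}=\|[\bS^{m-1}]_{k,\bullet}\|^2$, and let $\bD_k=(\epsilon\bI+\bP_k)^{-1}=\diag\{d_{km}\}_{m=1}^M$ with $\epsilon\ge0$. From deterministic initial estimates, PLMS iterates
\begin{subequations}\label{eq:plms}
\begin{align}
\bpsi_k(i+1)&=\bh_k(i)+\mu_k\bD_k\bz_k(i)\big[y_k(i)-\bz_k^\top(i)\bh_k(i)\big],\\
\bh_k(i+1)&=\sum_{\ell\in\N_k}a_{\ell k}\bpsi_\ell(i+1).\label{eq:combine}
\end{align}
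\end{subequations}
Here $\mu_k>0$, and $\bA=[a_{\ell k}]$ is nonnegative with $\bA^\top\One=\One$. The errors $\herr_k(i)=\bh^o-\bh_k(i)$, stacked into $\herr(i)$, satisfy
\begin{align}
\herr(i+1)&=\cB(i)\herr(i)-(\bA^\top\otimes\bI)\col\{\mu_k\bD_k\bz_k(i)v_k(i)\}_k,\label{eq:err}\\
\cB(i)&=(\bA^\top\otimes\bI)\bdiag\{\bI-\mu_k\bD_k\bz_k(i)\bz_k^\top(i)\}_k .
\end{align}
We write
\begin{equation}
\cB=\E\,\cB(i)=(\bA^\top\otimes\bI)\bdiag\{\bI-\mu_k\bD_k\bR_k\}_k .
\end{equation}

\section{Performance Analysis}\label{sec:analy}

If the regressors are independent over time, as assumed in~\cite{hua}, then $\E\herr(i+1)=\cB\,\E\herr(i)$. We first study $\rho(\cB)$, which is a deterministic problem. We then return to~\eqref{eq:err} without that assumption.

\subsection{Mean-error behavior analysis}

For each tap $m$, let $\bG_m=\diag\{\mu_kd_{km}r_{km}\}_{k=1}^N$, and put $\rho_0=\max_m\rho(\bA^\top|\bI-\bG_m|)$. For $t>\rho_0$, the $N\times N$ matrix
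\begin{equation}\label{eq:K}
\bK_m(t)=\big(t\bI-\bA^\top|\bI-\bG_m|\big)^{-1}\bA^\top\bG_m
\end{equation}
is nonnegative, since the inverse is a Neumann series with nonnegative terms. For a positive vector $\bs\in\mathbb{R}^N$, let $\bW_m=\diag\{s_kr_{km}\}_{k=1}^N$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(t)=\inf_{\bs>0}\ \max_{1\le m\le M}\big\|\bW_m^{1/2}\bK_m(t)\bW_m^{-1/2}\big\| .
\end{equation}

\begin{theorem}[Exact criterion for convergence in the mean]\label{th:exact}
Let $t>0$ and $0\le\delta<1$. Consider the condition
\begin{equation}\label{eq:crit}
t>\rho_0\quad\text{and}\quad\delta\,\Gamma(t)<1 .
\end{equation}
(a) For any step-sizes, \eqref{eq:crit} implies that $\rho(\cB)<t$ for every family in $\C(\delta)$.

\noindent(b) If $\mu_k\le1/\lambda_{\max}(\bD_k\bR_k^0)$ for all $k$, then $\rho(\cB)<t$ for every family in $\C(\delta)$ if, and only if, \eqref{eq:crit} holds.
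\end{theorem}

\begin{proof}
Write $\|\cdot\|_k$ for $\|\cdot\|_{\bR_k^0}$. The families in $\C(\delta)$ are exactly those of the form $\bR_k=\bR_k^0(\bI-\delta\bJ_k)$, where $\bJ_k$ is a real self-adjoint contraction for $\|\cdot\|_k$. Given a block vector $\bh$, put $\bu_k=\bJ_k\bh_k$. Then
\begin{equation}\label{eq:tap}
(\cB\bh)^{(m)}=\bA^\top\big[(\bI-\bG_m)\bh^{(m)}+\delta\bG_m\bu^{(m)}\big].
\end{equation}

(a) Suppose that $\cB\bh=\lambda\bh$ with $\bh$ complex and $|\lambda|\ge t$. Taking moduli in~\eqref{eq:tap} gives
\[
\big(t\bI-\bA^\top|\bI-\bG_m|\big)|\bh^{(m)}|\le\delta\bA^\top\bG_m|\bu^{(m)}|,
\]
and hence $|\bh^{(m)}|\le\delta\bK_m(t)|\bu^{(m)}|$. Choose $\bs$ such that $\theta=\delta\max_m\|\bW_m^{1/2}\bK_m(t)\bW_m^{-1/2}\|<1$. Then
\[
\sum_ks_k\|\bh_k\|_k^2=\sum_m\|\bh^{(m)}\|_{\bW_m}^2
\le\theta^2\sum_m\|\bu^{(m)}\|_{\bW_m}^2
=\theta^2\sum_ks_k\|\bu_k\|_k^2\le\theta^2\sum_ks_k\|\bh_k\|_k^2 .
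\]
Therefore $\bh=0$.

(b) Now $|\bI-\bG_m|=\bI-\bG_m$. The choice $\bJ_k=0$ gives $\rho(\cB)=\rho_0$, so $t>\rho_0$ is necessary. Assume that $t>\rho_0$ and $\delta\Gamma(t)\ge1$. We construct a family for which $t$ is an eigenvalue of $\cB$.

For $\bxi=(\xi_{km})$ in the probability simplex of $\mathbb{R}^{NM}$, define
\[
[\bu_k]_m=\sqrt{\xi_{km}/r_{km}},\qquad \bh^{(m)}=\delta\bK_m(t)\bu^{(m)},\qquad
f_k(\bxi)=\|\bh_k\|_k^2-\|\bu_k\|_k^2 .
\]
The first term of $f_k$ is a nonnegative combination of the geometric means $\sqrt{\xi_{\ell m}\xi_{\ell' m}}$, and the second is linear. Thus $f_k$ is continuous and concave.

For any $\bs>0$, some $m$ satisfies $\delta\|\bW_m^{1/2}\bK_m(t)\bW_m^{-1/2}\|\ge1$. A nonnegative matrix attains its norm at a nonnegative vector. Hence some $\bxi$ supported on tap $m$ has $\sum_ks_kf_k(\bxi)\ge0$. By continuity, $\max_{\bxi}\sum_ks_kf_k(\bxi)\ge0$ for all $\bs$ in the closed simplex of $\mathbb{R}^N$. The minimax theorem now gives a single $\bxi$ with $f_k(\bxi)\ge0$ for every $k$.

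For this $\bxi$ we have $\|\bu_k\|_k\le\|\bh_k\|_k$ for all $k$, and $\bh\ne0$ because $\bu\ne0$. If $\bu_k=0$, set $\bJ_k=0$. Otherwise take a reflection, orthogonal for $\|\cdot\|_k$, that maps $\bh_k/\|\bh_k\|_k$ to $\bu_k/\|\bu_k\|_k$ (the identity if these coincide). Let $\bJ_k$ be this map multiplied by $\|\bu_k\|_k/\|\bh_k\|_k$. Each $\bJ_k$ is a self-adjoint contraction with $\bJ_k\bh_k=\bu_k$. By~\eqref{eq:K} and~\eqref{eq:tap}, $\cB\bh=t\bh$.
\end{proof}

For $\delta=0$, condition~\eqref{eq:hua} gives $\rho_0\le\max_{k,m}|1-\mu_kd_{km}r_{km}|<1$, and we recover the result of~\cite{hua}. In the range of part (b), the network tolerates precisely the levels $\delta<1/\Gamma(1)$, and varying $t$ yields the exact worst-case rate. The test is tractable: $\delta\Gamma(t)<1$ holds if, and only if, the $M$ linear matrix inequalities
\[
\delta^2\bK_m^\top(t)\bW_m\bK_m(t)\prec\bW_m
\]
have a solution $\bs>0$.

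For a fixed shift matrix, some families in $\C(\delta)$ may not be generated by any input. However, no better criterion can be based on $\bA$, $\mu_k$, $\bD_k$, $\bR_k^0$ and $\delta$, because every family is generated on a larger graph. To see this, attach to each node $k=k_1$ a cycle through new nodes $k_2,\ldots,k_M$. Use the shift whose only nonzero entries are $\sqrt{P_{k,m+1}/P_{km}}$ at $(k_m,k_{m+1})$ and $1$ at $(k_M,k_1)$. This leaves $\bP_k$ unchanged. Draw independent zero-mean Gaussian vectors $\bg_k(i)$ with covariances $\bR_k$, and set $x_{k_m}(i-m+1)=[\bg_k(i)]_m/\sqrt{P_{km}}$. This input has color at most $\delta$ for $\bSig=\bdiag\{\bP_k^{-1}\bR_k^0\}_k$, and $\bz_k(i)=\bg_k(i)$. If the original nodes give no weight to the new ones, their mean error is governed exactly by $\cB$.

We next look for a condition that requires no knowledge of $\bA$. Let $\bQ\succ0$ and $\chi\ge1$ satisfy
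\begin{equation}\label{eq:chi}
\lambda_{\max}(\bQ\bD_k)\le\chi\,\lambda_{\min}(\bQ\bD_k),\qquad \lambda_{\max}(\bQ\bD_k)\le1,\qquad k=1,\ldots,N.
\end{equation}
The second inequality only fixes the scale of $\bQ$. The number $\chi$ measures the \emph{mismatch} between the preconditioners, and one can take $\chi=1$ exactly when they are proportional. For $0<a\le b$, put
\begin{equation}\label{eq:par}
\nu=\frac{a+b}{2},\qquad\tau=\frac{b-a}{2},\qquad c=\frac{\chi+1}{2\sqrt\chi},\qquad\gamma=\nu-c\tau .
\end{equation}

\begin{theorem}[Step-size range valid on all networks]\label{th:univ}
Let $\mu_k=\mu$, let~\eqref{eq:chi} hold, and let the eigenvalues of every $\bD_k\bR_k$ lie in $[a,b]$. Then, for every $\bA$,
\begin{equation}\label{eq:rate}
\rho(\cB)\le\varrho(\mu)\triangleq\sqrt{(1-\mu\nu)^2+\mu^2\tau^2(c^2-1)}+\mu\tau c .
\end{equation}
Moreover, $\varrho(\mu)<1$ if, and only if,
\begin{equation}\label{eq:range}
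\mu<\frac{2\gamma}{ab}=\frac2b-(c-1)\Big(\frac1a-\frac1b\Big).
\end{equation}
This range is nonempty if, and only if, $(\sqrt{b/a}-1)(\sqrt\chi-1)<2$.
\end{theorem}

\begin{proof}
Let $\bLam_k=\bQ^{1/2}\bD_k^{1/2}$ and $\bC_k=\bD_k^{1/2}\bR_k\bD_k^{1/2}$. Then $\|\bLam_k\|\|\bLam_k^{-1}\|\le\sqrt\chi$. With $\alpha=1-\mu\nu$ and $\beta=\mu\tau$,
\[
\bQ^{1/2}(\bI-\mu\bD_k\bR_k)\bQ^{-1/2}=\bI-\mu\bLam_k\bC_k\bLam_k^{-1}=\alpha\bI+\beta\bY,
\]
where $\bY=\bLam_k\bJ\bLam_k^{-1}$ and $\bJ$ is a symmetric contraction. We claim that $\|\alpha\bI+\beta\bY\|\le\varrho(\mu)$.

Symmetric contractions are convex combinations of symmetric orthogonal matrices, so we may assume $\bY^2=\bI$. Let $\alpha\bI+\beta\bY$ attain its norm at $\bu$. If $\bY\bu=\pm\bu$, the norm is at most $|\alpha|+\beta\le\varrho(\mu)$. Otherwise, restrict $\bY$ to the invariant plane spanned by $\bu$ and $\bY\bu$. There it has trace $0$, determinant $-1$, and singular values $\varsigma$ and $1/\varsigma$ with $1\le\varsigma\le\sqrt\chi$. The restriction of $\alpha\bI+\beta\bY$ has squared Frobenius norm $F=2\alpha^2+\beta^2(\varsigma^2+\varsigma^{-2})$ and determinant $\Delta=\alpha^2-\beta^2$. Its norm is
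\begin{equation}\label{eq:two}
\frac{\sqrt{F+2\Delta}+\sqrt{F-2\Delta}}2
=\sqrt{\alpha^2+\frac{\beta^2}{4}(\varsigma-\varsigma^{-1})^2}+\frac\beta2(\varsigma+\varsigma^{-1}).
\end{equation}
This is nondecreasing in $\varsigma$ and equals $\varrho(\mu)$ at $\varsigma=\sqrt\chi$, which proves the claim. The combination step does not increase $\max_k\|\bh_k\|_{\bQ}$, so~\eqref{eq:rate} follows.

The inequality $\varrho(\mu)<1$ means that $\beta c<1$ and $\alpha^2-\beta^2<1-2\beta c$. The latter is $\mu ab<2\gamma$. It implies the former, since $ab\ge\nu^2-c^2\tau^2=\gamma(\nu+c\tau)$ then gives $\beta c\le2c\tau/(\nu+c\tau)<1$. Finally, $\gamma>0$ is equivalent to $b(\sqrt\chi-1)^2<a(\sqrt\chi+1)^2$, which is the last condition of the theorem.
\end{proof}

The eigenvalue hypothesis holds, for instance, when $\epsilon=0$ and $a\bI\preceq\bPhi\preceq b\bI$. Proposition~\ref{pr:sharp} shows that a graph signal attains~\eqref{eq:rate} for all $a$, $b$, $\chi$ and $\mu$. Since $\varrho(\mu)=1-\mu\gamma+\cO(\mu^2)$, letting $\mu\to0$ in the claim also yields
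\begin{equation}\label{eq:accr}
\bu^\top\bQ\bD_k\bR_k\bu\ge\gamma\|\bu\|_{\bQ}^2\qquad\text{for all }\bu\in\mathbb{R}^M\text{ and all }k .
\end{equation}

\subsection{Mean-square-error behavior analysis}

We now keep the temporal dependence of the regressors. The following lemma needs neither stationarity nor a mixing rate. Its proof borrows from rough path estimates~\cite{lyons} the idea of controlling a product by its first-order terms on dyadic intervals. We use two standard facts about a standard Gaussian vector $\bxi$ and a locally Lipschitz $f$ of polynomial growth. They are the Poincar\'e inequality and the Maurey--Pisier inequality~\cite{pisier}:
\begin{equation}\label{eq:gauss}
\Var f(\bxi)\le\E\|\nabla f(\bxi)\|^2,\qquad
\E e^{\lambda(f(\bxi)-\E f(\bxi))}\le\E e^{\pi^2\lambda^2\|\nabla f(\bxi)\|^2/8}.
\end{equation}

\begin{lemma}[Products driven by dependent Gaussian data]\label{lem:prod}
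Let $\bg_0,\ldots,\bg_{n-1}\in\mathbb{R}^d$ be zero-mean and jointly Gaussian, and let the covariance of $\bg=\col\{\bg_i\}$ be at most $L\bI$. Let
\[
\bT_i=\bar\bT_i+\bF_i,\qquad \bF_i=\mathcal{L}_i(\bg_i\bg_i^\top-\E\,\bg_i\bg_i^\top),
\]
where the square matrices $\bar\bT_i$ and the linear maps $\mathcal{L}_i$ are deterministic, $\|\bar\bT_i\|\le1$, and $\|\mathcal{L}_i(\bX)\|_F\le\eta\|\bX\|_F$. There are absolute constants $\sigma_0,C_0>0$ such that, if $0<\sigma\triangleq\eta Ld\le\sigma_0$, then
\[
\big(\E\|\bT_{n-1}\cdots\bT_0\|^4\big)^{1/4}\le\exp\big(2+C_0\,n\sigma^2\log^4(1/\sigma)\big).
\]
\end{lemma}

\begin{proof}
By scaling, take $L=1$. Choose the integer $s\ge1$ with $2^s\le\sigma^{-2}<2^{s+1}$. Append identity factors, with $\bF_i=0$, until the length is a multiple of $2^s$. For $0\le l\le s$, partition the indices into consecutive intervals of length $2^l$, said to be of level $l$.

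For such an interval $J$, write the ordered product of its factors as $\bar\bPi_J+\bX_J+\bY_J$. Here $\bar\bPi_J$ is the product of the $\bar\bT_i$, and $\bX_J$ collects the terms containing exactly one $\bF_i$. Put
\[
x_J=\|\bX_J\|_F,\qquad y_J=\|\bY_J\|,\qquad u_J=\log(1+y_J),\qquad\phi(x)=\min\{x,x^2\}.
\]
Let $U_l$ and $V_l$ be the sums of $u_J$ and of $\phi(x_J)$ over level $l$. Note that $U_0=0$.

\emph{Step 1: a pathwise bound.} Label the earlier and later halves of $J$ by $1$ and $2$. Then
\[
\bY_J=\bar\bPi_2\bY_1+\bY_2\bar\bPi_1+(\bX_2+\bY_2)(\bX_1+\bY_1),
\]
so $1+y_J\le(1+y_1)(1+y_2)+x_1x_2+x_1y_2+x_2y_1$. With $w_j=y_j/(1+y_j)\le\min\{1,\sqrt{u_j}\}$, this gives
\[
u_J\le u_1+u_2+\log(1+x_1x_2+x_1w_2+x_2w_1).
\]
Let $v=\phi(x_1)+\phi(x_2)$. If $x_1,x_2\le1$, the logarithm is at most $v/2+\sqrt{v(u_1+u_2)}$ by the Cauchy--Schwarz inequality. Otherwise it is at most $\log[(1+x_1)(1+x_2)]\le x_1+x_2\le2v$. In both cases, $\sqrt{u_J}\le\sqrt{u_1+u_2}+\sqrt{2v}$. Minkowski's inequality yields $\sqrt{U_{l+1}}\le\sqrt{U_l}+\sqrt{2V_l}$, so $U_s\le2s\sum_{l<s}V_l$. The product over $J$ has norm at most $1+x_J+y_J\le e^{x_J+u_J}$. Therefore
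\begin{equation}\label{eq:f}
\|\bT_{n-1}\cdots\bT_0\|\le e^f,\qquad f=\sum_{J\text{ of level }s}x_J+2s\sum_{l<s}V_l .
\end{equation}

\emph{Step 2: the mean of $f$.} Write $\bg$ as the image of a standard Gaussian vector $\bxi\in\mathbb{R}^{nd}$ under a linear contraction. For $i\in J$, the derivative of $\bX_J$ with respect to $\bg_i$ in a unit direction has Frobenius norm at most $2\eta\|\bg_i\|$. Also $\E\bX_J=0$. The Poincar\'e inequality, summed over the entries of $\bX_J$, gives
\[
\E x_J^2\le4\eta^2d\sum_{i\in J,\,i<n}\E\|\bg_i\|^2\le4\sigma^2\,\#\{i\in J:i<n\}.
\]
Thus $\E V_l\le4\sigma^2n$. At level $s$ there are at most $1+2\sigma^2n$ intervals, each with $\E x_J\le2$. Hence $\E f\le2+(4+8s^2)\sigma^2n$.

\emph{Step 3: the fluctuations of $f$.} The function $\phi$ is $2$-Lipschitz, and each index lies in one interval per level. The same derivative bound therefore gives, almost everywhere,
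\[
\|\nabla_{\bxi}f\|\le(1+4s^2)\,2\eta\|\bg\|\le10s^2\eta\|\bxi\| .
\]
Put $\theta=2000s^4\eta^2$. Since $\eta\le\sigma$ and $s\le3\log(1/\sigma)$, we have $\theta\le1/4$ if $\sigma_0$ is small. By~\eqref{eq:gauss},
\[
\E e^{4(f-\E f)}\le\E e^{\theta\|\bxi\|^2}=(1-2\theta)^{-nd/2}\le e^{2\theta nd}\le e^{4000s^4\sigma^2n}.
\]
Together with~\eqref{eq:f} and Step 2, this proves the lemma.
\end{proof}

\begin{theorem}[Stability in the mean-square without independence]\label{th:ms}
Let the input be a Gaussian process with $\bPhi\preceq b\bI$. Assume~\eqref{eq:chi}, and assume~\eqref{eq:accr} for some $\gamma>0$. There is an absolute constant $c_0>0$ such that, if $\mu_k=\mu$ and
\begin{equation}\label{eq:mustep}
\mu\le\frac{c_0\,\gamma}{\chi b^2M^4\log^4\kappa},\qquad\kappa=\frac{e\sqrt\chi\,bM^2}{\gamma},
\end{equation}
then $\E\herr(n)\to0$ for every $\bA$. Moreover, for all $k$ and $n$,
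\begin{equation}\label{eq:msd}
\E\|\herr_k(n)\|_{\bQ}^2\le55\,e^{-\mu\gamma n}\max_\ell\|\herr_\ell(0)\|_{\bQ}^2+\frac{190\,\mu Mb\,\sigma_v^2}{\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a sequence of nodes $k_0,\ldots,k_n$ with $k_n=k$. With $\bLam_k$ and $\bC_k$ as in the proof of Theorem~\ref{th:univ}, put $\bg_i=\bD_{k_i}^{1/2}\bz_{k_i}(i)$ and $\bT_i=\bI-\mu\bLam_{k_i}\bg_i\bg_i^\top\bLam_{k_i}^{-1}$. Define
\[
\be(0)=\bQ^{1/2}\herr_{k_0}(0),\qquad \be(i+1)=\bT_i\be(i)-\mu\bLam_{k_i}\bg_iv_{k_i}(i).
\]
Iterating~\eqref{eq:err} shows that $\bQ^{1/2}\herr_k(n)$ is the average of $\be(n)$ over all such sequences, with weights $\prod_ia_{k_ik_{i+1}}$. These weights are deterministic and sum to one. By convexity, it suffices to treat one sequence.

For deterministic $\bw_i\in\mathbb{R}^M$, split $\sum_i\bw_i^\top\bg_i$ into $M$ sums, one per tap. The terms of the $m$-th sum involve the input at distinct times, and $d_{km}P_{km}\le1$. By~\eqref{eq:parseval}, this sum has variance at most $b\sum_i[\bw_i]_m^2$. The covariance of $\col\{\bg_i\}$ is therefore at most $Mb\bI$. Relation~\eqref{eq:parseval} also gives $\bC_k\preceq b\bI$, so that $\gamma\le b$. By~\eqref{eq:accr} and~\eqref{eq:mustep} with $c_0\le1/2$,
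\[
\|\E\bT_i\|^2\le1-2\mu\gamma+\mu^2\chi b^2\le e^{-3\mu\gamma/2}.
\]

We apply Lemma~\ref{lem:prod} to $e^{3\mu\gamma/4}\bT_i$, with $d=M$, $L=Mb$ and $\eta=2\mu\sqrt\chi$. Here
\[
\sigma=2\mu\sqrt\chi\,bM^2\le\frac{2ec_0}{\kappa\log^4\kappa},\qquad\mu\gamma=\frac{e\sigma}{2\kappa}.
\]
The function $\sigma\log^4(1/\sigma)$ increases on $(0,e^{-4})$, and $\kappa\ge e$. For small $c_0$ it follows that
\[
\kappa\sigma\log^4(1/\sigma)\le2ec_0\big(5+\log\tfrac1{2ec_0}\big)^4 .
\]
The right side vanishes as $c_0\to0$. A small absolute $c_0$ thus ensures $\sigma\le\sigma_0$ and $C_0\sigma^2\log^4(1/\sigma)\le\mu\gamma/4$. For $\bPi_j=\bT_{n-1}\cdots\bT_j$, with $\bPi_n=\bI$, we obtain
\[
(\E\|\bPi_j\|^4)^{1/4}\le e^{2-\mu\gamma(n-j)/2}.
\]

The noise is zero-mean, white and independent of the input. Hence $\E\be(n)=\E\bPi_0\,\be(0)$, which tends to zero uniformly over the sequences. Since $\|\bLam_k\|\le1$, we also have
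\[
\E\|\be(n)\|^2\le\E\|\bPi_0\|^2\,\|\be(0)\|^2+\mu^2\sigma_v^2\sum_{j<n}\big(\E\|\bPi_{j+1}\|^4\big)^{1/2}\big(\E\|\bg_j\|^4\big)^{1/2}.
\]
The bounds $\E\|\bg_j\|^4\le3(Mb)^2$ and $\sum_{j\ge0}e^{-\mu\gamma j}\le2/(\mu\gamma)$ give~\eqref{eq:msd}.
\end{proof}

Hypothesis~\eqref{eq:accr} holds with $\gamma>0$ whenever the range~\eqref{eq:range} is nonempty. It also holds for the white inputs of~\cite{hua}, with any diagonal $\bQ$ and $\gamma=\min_k\lambda_{\min}(\bD_k\bR_k)$. Proposition~\ref{pr:sharp} shows that the factor $\gamma/(\chi b^2)$ in~\eqref{eq:mustep} cannot be improved. We do not claim that the logarithm or the power of $M$ is necessary.

On a given network, more can be said when the step-size is small.

\begin{theorem}[Small step-size behavior without independence]\label{th:small}
Let the input be a Gaussian process with bounded spectral density, and let $\mu_k=\mu$. Let $\bA$ be primitive, with $\bA\bp=\bp$ and $\One^\top\bp=1$. Put $\bH=\sum_kp_k\bD_k\bR_k$.

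\noindent(a) If all eigenvalues of $\bH$ have positive real part, then $\E\herr(n)\to0$ and $\limsup_n\E\|\herr(n)\|^2=\cO(\mu)$ for all sufficiently small $\mu$.

\noindent(b) Suppose that $\bH$ has an eigenvalue with negative real part, and that the input autocorrelation vanishes beyond some lag. Then, for every sufficiently small $\mu$, both $\|\E\herr(n)\|$ and $\E\|\herr(n)\|^2$ are unbounded for almost every initial condition.
\end{theorem}

\begin{proof}
The range of $\One\otimes\bI$ and the kernel of $\bp^\top\otimes\bI$ are complementary invariant subspaces of $\bA^\top\otimes\bI$. In a fixed basis adapted to them,
\begin{equation}\label{eq:block}
\cB=\begin{bmatrix}\bI-\mu\bH&\cO(\mu)\\ \cO(\mu)&\bA_\perp+\cO(\mu)\end{bmatrix},\qquad\rho(\bA_\perp)<1 .
\end{equation}

(a) By Lyapunov's theorem, the bases of the two subspaces can be chosen so that $\bH+\bH^\top\succ0$ and $\|\bA_\perp\|<1$. The matrix $\bI-\cB^\top\cB$ then has diagonal blocks $\mu(\bH+\bH^\top)+\cO(\mu^2)$ and $\bI-\bA_\perp^\top\bA_\perp+\cO(\mu)$, and off-diagonal blocks $\cO(\mu)$. A Schur complement shows that $\|\cB\|\le e^{-c_1\mu}$ for some $c_1>0$ and all small $\mu$.

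The process $\bg_i=\col\{\bz_k(i)\}_k$ has bounded spectral density. Lemma~\ref{lem:prod} therefore applies to $e^{c_1\mu}\cB(i)$ with $\sigma=\cO(\mu)$. For small $\mu$, a product of $j$ consecutive matrices $\cB(i)$ has $L^4$ norm at most $e^{2-c_1\mu j/2}$. We conclude as in the last paragraph of the proof of Theorem~\ref{th:ms}.

(b) Let $\cG(\zeta)=(\zeta\bI-\cB)^{-1}$. Fix a circle in the half-plane $\operatorname{Re}w>0$ that encloses an eigenvalue of $-\bH$ and passes through none. Let $\Omega$ be its image under $\zeta=1+\mu w$. The closed disc bounded by $\Omega$ lies in $|\zeta|>1$. Block inversion in~\eqref{eq:block} gives, uniformly on $\Omega$,
\begin{equation}\label{eq:res}
\cG(1+\mu w)=\mu^{-1}\bdiag\{(w\bI+\bH)^{-1},\,0\}+\cO(1).
\end{equation}
Consequently, $\oint_\Omega\cG(\zeta)\,d\zeta$ has a nonzero limit as $\mu\to0$.

Put $\bF_i=\cB(i)-\cB$. This sequence is stationary, zero-mean and $q$-dependent for some $q\ge1$. Split any $\ell$ distinct indices into residue classes modulo $q+1$. H\"older's inequality and independence within each class give $\E\prod\|\bF_i\|\le(C\mu)^\ell$, with $C$ independent of $\mu$ and $\ell$. Consider the series
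\[
\cE(\zeta)=\sum_{n\ge0}\zeta^{-n-1}\,\E[\cB(n-1)\cdots\cB(0)] .
\]
Expand each product into words $\cB^{j_\ell}\bF\cB^{j_{\ell-1}}\cdots\bF\cB^{j_0}$, where the time index of each $\bF$ is determined by its position. Cut each word at every interior exponent $j\ge q$. The resulting clusters are independent, and a cluster with a single $\bF$ has zero mean. The generating function of the clusters is thus
\[
\cK(\zeta)=\sum_{\ell\ge2}\ \sum_{0\le j_1,\ldots,j_{\ell-1}<q}\zeta^{-\sum_r(j_r+1)}\,\E\big[\bF\cB^{j_{\ell-1}}\bF\cdots\cB^{j_1}\bF\big].
\]
For small $\mu$, the moment bound shows that $\cK$ is analytic and uniformly $\cO(\mu^2)$ on $|\zeta|>1$. A gap between two clusters contributes $\sum_{j\ge q}\zeta^{-j-1}\cB^j=\zeta^{-q}\cB^q\cG$. For large $|\zeta|$ all these series converge absolutely, and summing over the number of clusters gives
\begin{equation}\label{eq:renew}
\cE=\cG+\cG\cK\big(\bI-\zeta^{-q}\cB^q\cG\cK\big)^{-1}\cG .
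\end{equation}

The right side is meromorphic on $|\zeta|>1$. By~\eqref{eq:res}, its second term is $\cO(1)$ on $\Omega$, which has length $\cO(\mu)$. Hence the integral of the right side over $\Omega$ is nonzero for small $\mu$. If $\E[\cB(n-1)\cdots\cB(0)]$ were bounded in $n$, then $\cE$ would be analytic on $|\zeta|>1$. Identity~\eqref{eq:renew} would extend to that domain, and the integral would vanish. The expected product is therefore unbounded.

Since $\E\herr(n)=\E[\cB(n-1)\cdots\cB(0)]\,\herr(0)$, the initial errors for which the mean stays bounded form a proper subspace. Finally, $\E\|\herr(n)\|^2\ge\|\E\herr(n)\|^2$.
\end{proof}

\begin{corollary}[Validity of the criterion for dependent regressors]
In the setting of Theorem~\ref{th:small}, suppose that the input has color at most $\delta$, with $\delta\liminf_{\mu\to0}\Gamma(1)<1$. Then the conclusion of part (a) holds.
\end{corollary}

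\begin{proof}
Choose $\delta'\in(\delta,1)$ that satisfies the same inequality. For some $\theta>0$, the family $\{\bR_k-\theta\bD_k^{-1}\}$ belongs to $\C(\delta')$. Since $\rho_0<1$ for small $\mu$, Theorem~\ref{th:exact} shows that its matrix $\cB$ is stable along a sequence $\mu\to0$. If $\bH-\theta\bI$ had an eigenvalue with negative real part, \eqref{eq:res} would place an eigenvalue of this $\cB$ inside $\Omega$, and so outside the unit disc. All eigenvalues of $\bH$ thus have real part at least $\theta$.
\end{proof}

\section{Combination Rules for Arbitrarily Colored Signals}\label{sec:comb}

We now ask when the local condition~\eqref{eq:hua} is enough. We allow tap $m$ to be combined in~\eqref{eq:combine} with its own left-stochastic matrix $\bA_m$. This does not change the amount of data exchanged per iteration. Theorem~\ref{th:exact} and its proof hold verbatim with $\bA_m$ in place of $\bA$ in $\rho_0$, \eqref{eq:K} and~\eqref{eq:tap}.

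\begin{theorem}[Rules that tolerate every input]\label{th:comb}
Let each $\bA_m$ be irreducible, with $\bA_m\bp^{(m)}=\bp^{(m)}>0$.

\noindent(a) Suppose that there are positive numbers $s_k$ and $\theta_m$ such that
\begin{equation}\label{eq:factor}
p_k^{(m)}d_{km}=s_k\theta_m\qquad\text{for all }k,m .
\end{equation}
Then $\rho(\cB)\le\max_k\rho(\bI-\mu_k\bD_k\bR_k)$. In particular, \eqref{eq:hua} implies $\rho(\cB)<1$ for all $\bR_k\succ0$.

\noindent(b) Suppose that no such numbers exist. Then, for any step-sizes $\mu_k<1/\lambda_{\max}(\bD_k\bR_k^0)$, there are $\delta<1$ and a family in $\C(\delta)$ that satisfies~\eqref{eq:hua} and has $\rho(\cB)\ge1$.
\end{theorem}

\begin{proof}
(a) Consider the squared norm $\sum_ks_k\bh_k^\top\bD_k^{-1}\bh_k=\sum_m\theta_m^{-1}\sum_kp_k^{(m)}[\bh_k]_m^2$. The first expression shows that $\bdiag\{\bI-\mu_k\bD_k\bR_k\}_k$ is self-adjoint for this norm. The second shows, by Jensen's inequality and $\bA_m\bp^{(m)}=\bp^{(m)}$, that the combination step is nonexpansive.

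(b) Here $\rho_0<1$. By irreducibility, $\bK_m=\bK_m(1)$ has positive entries. The identities
\[
[\bI-\bA_m^\top(\bI-\bG_m)]\One=\bA_m^\top\bG_m\One,\qquad
\bp^{(m)\top}[\bI-\bA_m^\top(\bI-\bG_m)]=\bp^{(m)\top}\bG_m
\]
show that $\bK_m\One=\One$ and that $\bK_m^\top$ fixes $\bG_m\bp^{(m)}$. Positivity of the entries bounds the ratios $s_k/s_\ell$ along any minimizing sequence in~\eqref{eq:Gamma}, so the infimum is attained.

Suppose that $\Gamma(1)\le1$. For the minimizing $\bs$, each $\bK_m$ is a contraction for $\|\cdot\|_{\bW_m}$ that fixes $\One$. Its adjoint then fixes $\One$ too, which means that $\bK_m^\top$ fixes $\bW_m\One$. By the Perron--Frobenius theorem, $\bG_m\bp^{(m)}=\theta_m\bW_m\One$ for some $\theta_m>0$. This is~\eqref{eq:factor} with $s_k/\mu_k$ in place of $s_k$, a contradiction.

Thus $\delta=1/\Gamma(1)<1$, and Theorem~\ref{th:exact} provides a family with $\rho(\cB)\ge1$. It satisfies~\eqref{eq:hua}, because $\mu_k\lambda_{\max}(\bD_k\bR_k)<1+\delta<2$.
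\end{proof}

For the algorithm of~\cite{hua}, all $\bA_m$ are equal, and~\eqref{eq:factor} holds exactly when the $\bD_k$ are proportional. On any connected undirected graph, however, \eqref{eq:factor} can be enforced by applying the Hastings rule~\cite{hastings,zhao} to each tap:
\begin{equation}\label{eq:hast}
[\bA_m]_{\ell k}=\min\Big\{\frac1{|\N_k|},\ \frac{d_{km}}{|\N_\ell|\,d_{\ell m}}\Big\},\qquad\ell\in\N_k\setminus\{k\},
\end{equation}
with the remaining weight placed on node $k$. Indeed, $[\bA_m]_{\ell k}/d_{km}$ is symmetric in $k$ and $\ell$, so $p_k^{(m)}$ is proportional to $1/d_{km}$. Neighbors need to exchange their degrees and preconditioners only once. With a small uniform step-size, $\cB$ contracts the norm in the proof above by the factor $1-\mu\min_k\lambda_{\min}(\bD_k\bR_k)$. As in Theorem~\ref{th:small}(a), Lemma~\ref{lem:prod} then gives mean-square stability for small $\mu$, for every Gaussian input with bounded spectral density and $\bR_k\succ0$.

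\section{Analytical Examples}\label{sec:ex}

\subsection{A worst-case network}

\begin{proposition}[Sharpness]\label{pr:sharp}
Let $0<a\le b$ and $\chi\ge1$, and use the notation~\eqref{eq:par}. There are a four-node network with symmetric shift, $M=2$ and $\epsilon=0$, and a Gaussian input with $a\bI\preceq\bPhi\preceq b\bI$, for which~\eqref{eq:chi} and the following statements hold.

\noindent(a) For every $\mu>0$, $\rho(\cB)=\varrho(\mu)$. Algorithm~\eqref{eq:plms} fails to converge in the mean whenever~\eqref{eq:range} fails.

\noindent(b) If $\chi\ge4$, $\gamma>0$ and $\mu\ge250\gamma/(\chi b^2)$, then $\E\|\herr(n)\|^2$ is unbounded for some initial condition.
\end{proposition}

\begin{proof}
Take the path $3$--$1$--$2$--$4$. Let $[\bS]_{13}=[\bS]_{31}=\sqrt\chi$ and $[\bS]_{24}=[\bS]_{42}=1/\sqrt\chi$, with all other entries zero. Let $a_{12}=a_{21}=a_{33}=a_{44}=1$. Then~\eqref{eq:chi} holds with $\bQ=\bI/\chi$. Let the pairs $\bg(i)=(x_1(i),x_3(i-1))^\top$ and $(x_2(i),x_4(i-1))^\top$ be mutually independent over all $i$, zero-mean and Gaussian with covariance $\left[\begin{smallmatrix}\nu&\tau\\\tau&\nu\end{smallmatrix}\right]$. The eigenvalues of $\bPhi(\omega)$ are $a$ and $b$.

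With $\bLam=\diag\{1,\chi^{-1/2}\}$, the adaptation matrix of node $1$ is $\bT(i)=\bI-\mu\bLam\bg(i)\bg^\top(i)\bLam^{-1}$. That of node $2$ is an independent copy of $\bT^\top(i)$. These matrices are independent over time, and the two nodes swap their estimates at each step.

(a) We have $\E\herr_1(2n)=(\bar\bT^\top\bar\bT)^n\herr_1(0)$, where
\[
\bar\bT=\E\bT(i)=(1-\mu\nu)\bI-\mu\tau\begin{bmatrix}0&\sqrt\chi\\1/\sqrt\chi&0\end{bmatrix}.
\]
By~\eqref{eq:two}, $\|\bar\bT\|=\varrho(\mu)$. Both claims follow from this and Theorem~\ref{th:univ}.

(b) The noise only adds to the mean-square error, so we discard it. Let $\mathcal{T}(\bX)=\E\,\bT(i)\bX\bT^\top(i)$. The corresponding map at node $2$ is the adjoint $\mathcal{T}^*$ for the Frobenius inner product. Take $\herr_1(0)=\bu=(1,-1)^\top/\sqrt2$ and $\bX=\bu\bu^\top$. Jensen's inequality for the positive semidefinite operator $\mathcal{T}^*\mathcal{T}$ gives
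\[
\E\|\herr_1(2n)\|^2\ge\langle\bX,(\mathcal{T}^*\mathcal{T})^n\bX\rangle\ge\|\mathcal{T}\bX\|_F^{2n}\ge\langle\bX,\mathcal{T}\bX\rangle^{2n}.
\]
The Gaussian variables $U=\bu^\top\bLam\bg(i)$ and $V=\bu^\top\bLam^{-1}\bg(i)$ satisfy $\E UV=\gamma$ and $\E U^2\,\E V^2=(\nu c-\tau)^2$. Hence
\[
\langle\bX,\mathcal{T}\bX\rangle=\E(1-\mu UV)^2=1-2\mu\gamma+\mu^2\big[2\gamma^2+(\nu c-\tau)^2\big].
\]
We have $\tau<\nu/c$, $c\ge\max\{5/4,\sqrt\chi/2\}$ and $\nu\ge b/2$. So $\nu c-\tau>\frac9{25}\nu c\ge0.09\,b\sqrt\chi$. The assumption on $\mu$ gives $\mu(\nu c-\tau)^2>2\gamma$, and therefore $\langle\bX,\mathcal{T}\bX\rangle>1$.
\end{proof}

By continuity, the inequality $\rho(\cB)>1$ survives when the zero combination weights are replaced by small positive ones. Part (b) applies even to a white input. For $a=b=1$, condition~\eqref{eq:hua} allows every $\mu<2$, whereas mean-square stability requires $\mu=\cO(1/\chi)$.

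\subsection{Divergence with the Laplacian shift and the averaging rule}

The instability also occurs with standard design choices. Take a connected unweighted graph with degrees $n_k$, and let $\bS$ be its combinatorial Laplacian. Let $M=2$, $\epsilon=0$, and $a_{\ell k}=1/|\N_k|$ for $\ell\in\N_k$, so that $p_k$ is proportional to $n_k+1$. Let the node signals be independent of one another, with unit variance and lag-one correlation $\vartheta$. Then
\[
\bD_k\bR_k=\begin{bmatrix}1&\vartheta n_k\\ \vartheta/(n_k+1)&1\end{bmatrix},
\]
and the eigenvalues of $\bH$ are
\[
1\pm\vartheta\,\frac{\sqrt{N\sum_kn_k(n_k+1)}}{\sum_k(n_k+1)} .
\]
On a star, the fraction equals $\sqrt{N(N-1)(N+2)}/(3N-2)$. The critical correlation is thus asymptotic to $3/\sqrt N$.

For example, let $N=60$ and $x_k(i)=[2w_k(i)+w_k(i-1)]/\sqrt5$, where the $w_k(i)$ are i.i.d.\ standard Gaussian. Then $\vartheta=0.4$. The eigenvalues of every $\bD_k\bR_k$ lie in $(0.6,1.4)$, so~\eqref{eq:hua} holds for all $\mu\le10/7$. Yet $\bH$ has the eigenvalue $1-0.4\sqrt{219480}/178<-0.05$. By Theorem~\ref{th:small}(b), PLMS diverges in the mean and in the mean-square for every sufficiently small step-size. With the weights~\eqref{eq:hast}, $\cB$ is stable for all $\mu\le10/7$, and the algorithm is mean-square stable for small $\mu$.

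\section{Conclusion}

Local preconditioning makes the stability of graph diffusion LMS sensitive to the color of the input. We obtained an exact convex criterion for each network and an exact step-size range for all networks. For Gaussian inputs, we proved mean-square stability and divergence results without the independence assumption. Tap-dependent Hastings weights restore the local condition of~\cite{hua} for every input. Three questions remain open: an exact criterion for each network beyond the step-size range of Theorem~\ref{th:exact}(b), the removal of the logarithm in~\eqref{eq:mustep}, and the case of data-dependent combination weights, which arises in the clustering scheme of~\cite{hua}.

\end{document}
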